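# A Short Convergence Proof for the D-Gap Method for Box Constrained Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow and Fukushima proved that a truncated Gauss-Newton-type method for minimizing the D-gap function of a box constrained variational inequality has stationary accumulation points and converges superlinearly under a positive definiteness condition. We give an elementary proof of their theorem, based on two exact identities that hold near any solution. No semismooth analysis and no theorem on unit stepsizes is needed. The proof also gives more: for a continuously differentiable mapping and forcing terms tending to zero, convergence is superlinear whenever the iterates accumulate at a solution whose Gauss-Newton matrices are nonsingular. In addition, we derive their level set and error bound theorems for uniform P-functions from one short inequality. For the error bound, as in their paper, the mapping is Lipschitz continuous or the box is bounded.

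**Key words:** Variational inequality problem, D-gap function, Gauss-Newton method, superlinear convergence, error bound

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, and let $S=\prod_{i=1}^n[l_i,u_i]$ be a nonempty box with possibly infinite bounds. Problem $\mathrm{VI}(S,F)$ asks for a point $x^*\in S$ with
$$F(x^*)^T(x-x^*)\ge0\quad\text{for all }x\in S.$$
For $\gamma>0$, the *regularized gap function* of Auchmuty [1] and Fukushima [8] is
$$f_\gamma(x):=\max_{y\in S}\Big\{F(x)^T(x-y)-\frac\gamma2\|x-y\|^2\Big\}.$$
Fix $0<\alpha<\beta$. The *D-gap function* $g:=f_\alpha-f_\beta$, due to Peng [14] and Yamashita, Taji and Fukushima [18], is nonnegative and continuously differentiable, and its zeros are the solutions of $\mathrm{VI}(S,F)$.

Kanzow and Fukushima [9] studied $g$ for boxes. Their analysis leads up to a convergence theorem for a truncated Gauss-Newton-type method [9, Theorem 7.1], which we take as their main theorem. They refer to [3] for the global part of the proof. The local part passes through six lemmas and uses semismoothness of $\nabla g$, several properties of generalized Jacobians, and Facchinei's theorem [4] on unit stepsizes in SC$^1$ minimization. It assumes that $F$ is twice continuously differentiable, that a linear independence condition holds, and that the generalized Hessians at the solution are positive definite.

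Other Newton-type methods based on $g$ appear in [10, 15, 17]. The recent analysis of damped Newton methods for general $C^{1,1}$ functions in [11] also works with positive definite generalized Hessians and a semismoothness property.

Our proof starts from the fact that, near a solution $x^*$, the function $g$ is piecewise a quadratic form in the pair $(x-x^*,\,F(x)-F(x^*))$. It therefore obeys Euler's relations up to a linearization error of $F$:
$$\nabla g(x)=\tilde V(x-x^*)+o(\|x-x^*\|),\qquad 2g(x)=\nabla g(x)^T(x-x^*)+o(\|x-x^*\|^2).$$
Here $\tilde V$ is any Gauss-Newton matrix at $x$. If these matrices are nonsingular at $x^*$, the first relation makes the Gauss-Newton step superlinear. The second then shows that the slope of $g$ along the step is asymptotically $-2g(x)$, which settles the descent test and the line search together. Positive definiteness plays no role.

Two ideas behind this argument have precedents. That every piece active near a solution passes through it is the basis of the Newton analyses of Kojima and Shindo [12] and Fischer and Kanzow [7]. Second-order expansions at the solution also underlie [4]. Our contribution is to write both expansions as exact identities for $g$ and to use them in place of the general theory.

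Section 2 contains background material. Sections 3 and 4 treat the theorems of [9] on stationary points, level sets and error bounds. Section 5 establishes the two identities, and Section 6 proves the main theorem. That proof does not depend on Sections 3 and 4. Section 7 contains some final remarks.

As in [9], $\nabla F(x)$ is the transposed Jacobian and $[Z]_i$ is the $i$th column of a matrix $Z$. Norms are Euclidean, $G:=\nabla g$, and $\gamma$ ranges over $\{\alpha,\beta\}$. We often omit the argument $x$.

## 2. Mathematical Background

Let $\pi_i$ be the projection of $\mathbb R$ onto $[l_i,u_i]$, and put
$$z_\gamma(x):=x-\tfrac1\gamma F(x),\qquad y_\gamma(x):=\mathrm{Proj}_S(z_\gamma(x)),\qquad r_\gamma(x):=x-y_\gamma(x),\qquad Z_\gamma(x):=I-\tfrac1\gamma\nabla F(x).$$
Thus $y_{\gamma,i}=\pi_i(z_{\gamma,i})$ and $Z_\gamma=\nabla z_\gamma$.

We use the following standard facts from [8]. A point $x$ solves $\mathrm{VI}(S,F)$ if and only if $r_\gamma(x)=0$. The maximum defining $f_\gamma$ is attained at $y_\gamma$, and $f_\gamma$ is continuously differentiable, with
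$$f_\gamma=F^Tr_\gamma-\tfrac\gamma2\|r_\gamma\|^2,\qquad \nabla f_\gamma=F-\gamma r_\gamma+\nabla F\,r_\gamma. \tag{2.1}$$
Consequently,
$$G=\beta Z_\beta r_\beta-\alpha Z_\alpha r_\alpha. \tag{2.2}$$

The next estimate is known; see [16, Lemma 1] or [13, Lemma 3.1].

**Lemma 2.1** *For all $x\in\mathbb R^n$,*
$$2g\ge(\beta-\alpha)\|r_\beta\|^2+\alpha\|r_\alpha-r_\beta\|^2. \tag{2.3}$$
*In particular, $g\ge0$, the zeros of $g$ are the solutions of $\mathrm{VI}(S,F)$, and $\|G\|=O(\sqrt g)$ on bounded sets.*

**Proof.** The function maximized in $f_\alpha$ is strongly concave with modulus $\alpha$. At $y_\beta\in S$ its value is $f_\beta+\frac{\beta-\alpha}2\|r_\beta\|^2$, and its maximum over $S$ exceeds this value by at least $\frac\alpha2\|y_\alpha-y_\beta\|^2$. This is (2.3). It bounds both $\|r_\alpha\|$ and $\|r_\beta\|$ by a multiple of $\sqrt g$, so the other claims follow from (2.1) and (2.2). □

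Sections 3 and 4 need two more notions. A square matrix $M$ is a *P-matrix* if all its principal minors are positive. Equivalently [6], $\max_i h_i(Mh)_i>0$ for every $h\ne0$. The mapping $F$ is a *uniform P-function* with modulus $\mu>0$ if
$$\max_i\,(x_i-x_i')\big(F_i(x)-F_i(x')\big)\ge\mu\|x-x'\|^2\quad\text{for all }x,x'\in\mathbb R^n. \tag{2.4}$$
Those sections also use the projection inequality for $\pi_i$, which reads
$$(F_i-\gamma r_{\gamma,i})(v_i-y_{\gamma,i})\ge0\quad\text{for all }v\in S\text{ and all }i. \tag{2.5}$$

## 3. Stationary Points

The following result is [9, Theorem 3.1]. Its original proof is already short, and we only condense it.

**Theorem 3.1** *If $G(x)=0$ and $\nabla F(x)$ is a P-matrix, then $x$ solves $\mathrm{VI}(S,F)$.*

**Proof.** Put $p:=y_\beta-y_\alpha$ and $q:=\beta r_\beta-\alpha r_\alpha$, so that $0=G=\nabla F\,p+q$. Adding (2.5) for $(\gamma,v)=(\alpha,y_\beta)$ and $(\gamma,v)=(\beta,y_\alpha)$ gives $p_iq_i\ge0$. Hence $p_i(\nabla F\,p)_i\le0$ for all $i$, which forces $p=0$. Then $0=q=(\beta-\alpha)r_\beta$. □

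## 4. Bounded Level Sets and Global Error Bounds

In [9], bounded level sets are obtained from a case analysis of a scalar function and an argument with unbounded index sets. The error bound has a separate proof. Both results follow at once if (2.4) is applied to $x$ and a point of $S$ *shifted by the residual*. The shift is related to the familiar view of $y_\beta(x)$ as the solution of a perturbed problem; compare the treatment of stability and error bounds in [5].

**Lemma 4.1** *Let $F$ be a uniform P-function with modulus $\mu$. Let $v\in S$, and let $w\in\mathbb R^n$ satisfy $w_i(s_i-v_i)\ge0$ for all $s\in S$ and all $i$. Then, for every $x$, the vectors $y:=y_\beta(x)$ and $r:=r_\beta(x)$ satisfy*
$$\mu\|y-v\|\le\|F(v+r)-w-\beta r\|. \tag{4.1}$$

**Proof.** The points $x$ and $v+r$ differ by $y-v$. By (2.4), (2.5) and the condition on $w$, there is an index $i$ with
$$\mu\|y-v\|^2\le(y_i-v_i)\big(F_i(x)-F_i(v+r)\big)\le(y_i-v_i)\big(\beta r_i+w_i-F_i(v+r)\big).$$
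The last expression is at most $\|y-v\|\,\|F(v+r)-w-\beta r\|$. □

The next two theorems contain Theorems 4.1, 4.2 and 5.1 and Corollary 4.1 of [9].

**Theorem 4.1** *If $F$ is a uniform P-function or $S$ is bounded, then all level sets $\{x\mid g(x)\le c\}$ are bounded.*

**Proof.** Write $x=y+r$ as in Lemma 4.1. On a level set, $r$ is bounded by (2.3). So is $y$, either because $S$ is bounded, or by (4.1) with $w=0$, any fixed $v\in S$, and the continuity of $F$. □

**Theorem 4.2** *If $F$ is a uniform P-function, then $\mathrm{VI}(S,F)$ has a unique solution $x^*$. If, in addition, $F$ is Lipschitz continuous or $S$ is bounded, then there is a $c>0$ with $\|x-x^*\|\le c\sqrt{g(x)}$ for all $x\in\mathbb R^n$.*

**Proof.** Apply (2.4) to $x+th$ and $x$, divide by $t^2$, and let $t\downarrow0$. This shows that $\nabla F(x)^T$, and hence $\nabla F(x)$, is a P-matrix. By Theorem 4.1, $g$ has a minimizer $x^*$, and by Theorem 3.1 it is a solution.

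By (2.5) at $x^*$, we may take $v=x^*$ and $w=F(x^*)$ in Lemma 4.1. Thus
$$\mu\|y-x^*\|\le\|F(x^*+r)-F(x^*)\|+\beta\|r\|. \tag{4.2}$$
If $x$ is a solution, then $r=0$ and $y=x$, so $x=x^*$.

If $F$ is Lipschitz continuous, (4.2) bounds $\|y-x^*\|$ by a fixed multiple of $\|r\|$. If $S$ is bounded, (4.2) still does so for $\|r\|\le1$, since $F$ is Lipschitz continuous on balls, while for $\|r\|>1$ we have $\|y-x^*\|\le\mathrm{diam}(S)\,\|r\|$. Now use $\|x-x^*\|\le\|y-x^*\|+\|r\|$ and (2.3). □

## 5. Generalized Hessian

Let $\mathcal D_\gamma(x)$ be the set of diagonal matrices $D$ such that each $D_{ii}$ is the left or the right derivative of $\pi_i$ at $z_{\gamma,i}(x)$. Thus $D_{ii}\in\{0,1\}$, and there is a choice only when $z_{\gamma,i}(x)$ is an endpoint of $[l_i,u_i]$. Define
$$H(x;D_\alpha,D_\beta):=\beta Z_\beta(I-D_\beta Z_\beta^T)-\alpha Z_\alpha(I-D_\alpha Z_\alpha^T), \tag{5.1}$$
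$$\tilde{\mathcal V}(x):=\{H(x;D_\alpha,D_\beta)\mid D_\alpha\in\mathcal D_\alpha(x),\ D_\beta\in\mathcal D_\beta(x)\}.$$
These are the Gauss-Newton matrices of [9], where $D_\gamma Z_\gamma^T$ is called $W_\gamma$. (The construction there presupposes $l_i<u_i$. We also allow $l_i=u_i$, in which case $D_{ii}=0$.) The set $\tilde{\mathcal V}(x)$ remains bounded when $x$ does.

The following lemma is the core of the paper.

**Lemma 5.1** *Let $x^*$ be any solution of $\mathrm{VI}(S,F)$, and put*
$$e:=x-x^*,\qquad\omega:=F(x)-F(x^*)-\nabla F(x)^Te.$$
*For all $x$ near $x^*$ we have $\mathcal D_\gamma(x)\subseteq\mathcal D_\gamma(x^*)$, and for every $\tilde V=H(x;D_\alpha,D_\beta)\in\tilde{\mathcal V}(x)$,*
$$G=\tilde Ve+(Z_\beta D_\beta-Z_\alpha D_\alpha)\,\omega, \tag{5.2}$$
$$2g=G^Te+(r_\alpha-r_\beta)^T\omega. \tag{5.3}$$

**Proof.** The function $\pi_i$ is piecewise affine. So if $s$ is close to a given $s^*$, any one-sided derivative $\theta$ of $\pi_i$ at $s$ is also one at $s^*$, and $\pi_i(s)-\pi_i(s^*)=\theta(s-s^*)$. This gives the inclusion and, since $y_\gamma(x^*)=x^*$,
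$$y_\gamma(x)-x^*=D_\gamma\big(z_\gamma(x)-z_\gamma(x^*)\big).$$
If $F_i(x^*)\ne0$, then $z_{\gamma,i}(x^*)$ differs from its projection $x_i^*$ and so lies outside $[l_i,u_i]$. Hence $D_\gamma F(x^*)=0$, and the last display becomes
$$r_\gamma=(I-D_\gamma)e+\tfrac1\gamma D_\gamma F(x)=(I-D_\gamma Z_\gamma^T)e+\tfrac1\gamma D_\gamma\omega. \tag{5.4}$$
Substituting the second expression in (2.2) yields (5.2).

The first expression in (5.4) says that, for each $i$, either $r_{\gamma,i}=e_i$ or $\gamma r_{\gamma,i}=F_i$. Hence $(F-\gamma r_\gamma)^T(r_\gamma-e)=0$. It also gives $r_\gamma^TF(x^*)=e^TF(x^*)$. Therefore, by (2.1),
$$2f_\gamma-e^T\nabla f_\gamma=(F-\gamma r_\gamma)^T(r_\gamma-e)+r_\gamma^T(F-\nabla F^Te)=e^TF(x^*)+r_\gamma^T\omega.$$
Subtracting the case $\gamma=\beta$ from the case $\gamma=\alpha$ gives (5.3). □

Since $F$ is continuously differentiable, $\omega=o(\|e\|)$, and then $r_\gamma=O(\|e\|)$ by (5.4). So, as $x\to x^*$ and uniformly in $\tilde V\in\tilde{\mathcal V}(x)$,
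$$G=\tilde Ve+o(\|e\|)=O(\|e\|),\qquad 2g=G^Te+o(\|e\|^2)=O(\|e\|^2). \tag{5.5}$$

We call a solution $x^*$ *regular* if every matrix in $\tilde{\mathcal V}(x^*)$ is nonsingular.

**Lemma 5.2** *Near a regular solution $x^*$, the matrices in $\tilde{\mathcal V}(x)$ have uniformly bounded inverses, and $\|x-x^*\|^2=O(g(x))$. In particular, $x^*$ is an isolated solution.*

**Proof.** By Lemma 5.1, each such matrix is the value at $x$ of one of finitely many continuous functions $H(\cdot\,;D_\alpha,D_\beta)$, all nonsingular at $x^*$. This bounds the inverses. Then (5.5) and Lemma 2.1 give $\|e\|=O(\|G\|)=O(\sqrt g)$. □

It remains to check that the hypotheses of [9] imply regularity. The B-subdifferential $\partial_BG(x^*)$ consists of the limits of Jacobians of $G$ along sequences of differentiability points tending to $x^*$. Let
$$K:=\{i\mid x_i^*\in\{l_i,u_i\},\ F_i(x^*)=0\}.$$
For either value of $\gamma$, these are exactly the indices for which $z_{\gamma,i}(x^*)$ is an endpoint of $[l_i,u_i]$. The linear independence condition of [9] is the following.

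**Assumption (A):** The $2|K|$ vectors $[Z_\gamma(x^*)]_i$, with $i\in K$ and $\gamma\in\{\alpha,\beta\}$, are linearly independent.

**Lemma 5.3** *If $F$ is twice continuously differentiable and the solution $x^*$ satisfies Assumption (A), then $\tilde{\mathcal V}(x^*)\subseteq\partial_BG(x^*)$.*

**Proof.** Fix $D_\gamma\in\mathcal D_\gamma(x^*)$ for $\gamma=\alpha,\beta$. By (A), there is a vector $h$ such that, for all $i\in K$ and both $\gamma$, the number $[Z_\gamma(x^*)]_i^Th$ equals $1$ if $(D_\gamma)_{ii}$ is the right derivative and $-1$ otherwise.

For small $t>0$, put $x=x^*+th$. Then each $\pi_i$ is affine near $z_{\gamma,i}(x)$ with slope $(D_\gamma)_{ii}$, so $r_\gamma$ has Jacobian $I-D_\gamma Z_\gamma^T$ at $x$. By (2.2), the Jacobian of $G$ at $x$ is
$$H(x;D_\alpha,D_\beta)+\sum_i(r_{\alpha,i}-r_{\beta,i})\nabla^2F_i(x).$$
This tends to $H(x^*;D_\alpha,D_\beta)$ as $t\downarrow0$. □

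## 6. Truncated Gauss-Newton-Type Method

We consider Algorithm 7.1 of [9], with termination tolerance zero as in the convergence theorem there.

**Algorithm 6.1** Fix $x^0\in\mathbb R^n$, $\rho>0$, $\kappa>2$, $\sigma\in(0,\frac12)$ and $\delta,\bar\eta\in(0,1)$. For $k=0,1,\dots$, perform the following steps.

(S.1) Stop if $G(x^k)=0$.

(S.2) Pick $\tilde V_k\in\tilde{\mathcal V}(x^k)$ and $\eta_k\in[0,\bar\eta]$, and look for a vector $d$ with
$$\|\tilde V_kd+G(x^k)\|\le\eta_k\|G(x^k)\|. \tag{6.1}$$
If there is one and the chosen $d$ passes the test
$$G(x^k)^Td\le-\rho\|d\|^\kappa, \tag{6.2}$$
take the *Gauss-Newton direction* $d^k:=d$. Otherwise take $d^k:=-G(x^k)$.

(S.3) Set $x^{k+1}:=x^k+t_kd^k$, where $t_k$ is the largest $t\in\{1,\delta,\delta^2,\dots\}$ with
$$g(x^k+td^k)\le g(x^k)+\sigma t\,G(x^k)^Td^k. \tag{6.3}$$

Every $d^k$ is a descent direction, so $t_k$ exists. We can now prove the main theorem. The arguments for (a) and (b) are the usual ones for gradient related directions and for capture by an isolated minimizer (see [2]), written out in full.

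**Theorem 6.1** *Let $F$ be continuously differentiable, and let $x^*$ be an accumulation point of an infinite sequence $\{x^k\}$ generated by Algorithm 6.1. Then:*

*(a) $x^*$ is a stationary point of $g$.*

*(b) If $x^*$ is an isolated solution of $\mathrm{VI}(S,F)$, then $x^k\to x^*$.*

*(c) If $x^*$ is a regular solution and $\eta_k\to0$, then $x^k\to x^*$ Q-superlinearly. For all large $k$, $d^k$ is the Gauss-Newton direction and $t_k=1$.*

**Proof.** Write $g_k:=g(x^k)$ and $G_k:=G(x^k)$. The numbers $g_k$ decrease to $g(x^*)$, so $t_kG_k^Td^k\to0$ by (6.3). By (S.2),
$$\|d^k\|\le\max\big\{\|G_k\|,\ (\|G_k\|/\rho)^{1/(\kappa-1)}\big\}. \tag{6.4}$$

(a) Suppose $G(x^*)\ne0$. By (6.4), there is a subsequence along which $x^k\to x^*$, $d^k\to d^*$, and all directions are of the same kind. Then $G(x^*)^Td^*<0$. For gradient directions this is clear. For Gauss-Newton directions, $\|\tilde V_kd^k\|\ge(1-\bar\eta)\|G_k\|$ and the boundedness of $\tilde V_k$ give $d^*\ne0$, and (6.2) applies.

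Hence some $t=\delta^j$ satisfies (6.3) strictly with $(x^*,d^*)$ in place of $(x^k,d^k)$. By continuity, $t_k\ge t$ for all large $k$ in the subsequence. This contradicts $t_kG_k^Td^k\to0$.

(b) Let $B$ be any closed ball about $x^*$ that contains no other solution. By (6.4) and $G(x^*)=0$, there is an open ball $B'\subset B$ about $x^*$ such that $x^k\in B'$ implies $x^{k+1}\in B$. On the compact set $B\setminus B'$, $g$ has a positive minimum, whereas $g_k\to0$. So, for large $k$, $x^k\in B'$ implies $x^{k+1}\in B'$. The sequence visits $B'$ infinitely often and therefore eventually stays there. Since $B$ may be arbitrarily small, $x^k\to x^*$.

(c) By Lemma 5.2 and (b), $e^k:=x^k-x^*\to0$. Moreover, $g_k>0$ and $\|e^k\|^2=O(g_k)$. For large $k$ the matrix $\tilde V_k$ is nonsingular, so (6.1) is solvable. Let $d$ be any solution of (6.1). By Lemma 5.2, (5.5) and $\eta_k\to0$,
$$e^k+d=\tilde V_k^{-1}\big[(\tilde V_ke^k-G_k)+(\tilde V_kd+G_k)\big]=o(\|e^k\|). \tag{6.5}$$
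Using (5.5) again, together with $\kappa>2$, we obtain
$$G_k^Td=-G_k^Te^k+o(\|e^k\|^2)=-(2+o(1))\,g_k,$$
$$\|d\|^\kappa=o(g_k),\qquad g(x^k+d)=O(\|e^k+d\|^2)=o(g_k).$$
After division by $g_k$, the test (6.2) reads $-2+o(1)\le o(1)$, and (6.3) with $d^k=d$ and $t=1$ reads $o(1)\le1-2\sigma+o(1)$. Both hold for large $k$. Thus $x^{k+1}=x^k+d$, and (6.5) is the asserted rate. □

Parts (a) and (b) contain the corresponding parts of [9, Theorem 7.1]; Assumption (A), imposed there in (b), is not needed. Part (c) of that theorem is the positive definite case of the next result.

**Corollary 6.1** *Let $F$ be twice continuously differentiable, let $\eta_k\to0$, and let $\{x^k\}$ accumulate at a solution $x^*$ satisfying Assumption (A). If all matrices in $\partial_BG(x^*)$ are nonsingular, in particular if they are positive definite, then the conclusions of Theorem 6.1(c) hold.*

**Proof.** By Lemma 5.3, $x^*$ is regular. □

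Regularity is strictly weaker than the hypotheses of [9]. Take $S=[0,\infty)\times\mathbb R$, $F(x)=(x_1+x_2,\,x_2)^T$, $\alpha=1$ and $\beta=2$. The solution $x^*=0$ has $K=\{1\}$ and satisfies (A). By (5.1), $\tilde{\mathcal V}(0)$ consists of the matrices
$$\frac12\begin{pmatrix}2-b&b\\ b&1+2a-b\end{pmatrix},\qquad a,b\in\{0,1\}.$$
All four are nonsingular. The one with $a=0$ and $b=1$ is indefinite, and it belongs to $\partial_BG(0)$ by Lemma 5.3.

Because the identity (5.2) is exact, we also obtain finite termination.

**Corollary 6.2** *Let $F(x)=Mx+q$ with a P-matrix $M$, and suppose that the solution of $\mathrm{VI}(S,F)$ is regular. If $\eta_k=0$ for all $k$, then Algorithm 6.1 stops at the solution after finitely many iterations, from any starting point.*

**Proof.** By homogeneity and compactness of the unit sphere, $F$ is a uniform P-function. Its unique solution $x^*$ is the only stationary point of $g$, by Theorems 3.1 and 4.2. An infinite sequence of iterates would be bounded by Theorem 4.1, and so would accumulate at $x^*$ by Theorem 6.1(a). Theorem 6.1(c) would then apply. But $\omega=0$, so (5.2) and (6.5) give $x^{k+1}=x^*$ for large $k$, and the algorithm stops. □

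## 7. Final Remarks

Beyond the basic formulas (2.1), the proof of Theorem 6.1 uses only the estimate (2.3), the identities (5.2) and (5.3), and elementary limit arguments. Second derivatives, Assumption (A) and the B-subdifferential enter only through Lemma 5.3, whose purpose is to translate the hypotheses of [9].

Kanzow and Fukushima asked whether their method terminates finitely for affine $F$ when the linear systems are solved exactly. Corollary 6.2 gives a positive answer for P-matrices with a regular solution. They later obtained finite termination for a different method, based on the natural residual [10]. We do not know whether regularity can be omitted from Corollary 6.2.
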